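\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title[Linear search for a diffusing target]{A universal law for the linear search problem with a diffusing target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A searcher of speed at most one seeks, in minimum expected time, a standard Brownian target which may start on either side of it. If the initial law has tail at most $\exp(-(1-o(1))\sqrt{(2/3)x\log x})$, then every optimal path is, to leading order, a full-speed zigzag with turning points $x_k\sim k^2\log k$, and the search time $T$ satisfies $-\log\PP(T>t)\sim(\frac16t\log^2t)^{1/3}$. No symmetry or regularity is required, and the constant $2/3$ is sharp. For symmetric positive densities whose hazard is regularly varying with index in $(-1,-1/2)$, the asymptotics known for a stationary target persist.
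\end{abstract}

\maketitle

\section{Introduction}
What becomes of an optimal search on the line if the target does not keep still? In the linear search problem (LSP) of Bellman \cite{bellman} and Beck \cite{beck}, the target is placed according to a known law and stays there. The searcher who minimizes the expected time to find it zigzags about the origin, and one would like to know the moduli $x_k$ of the turning points; see \cite{alpern}. Beck and Beck \cite{beck2} found $x_k\sim\sqrt{2k\log k}$ for the normal law. Heinonen \cite{heinonen} recently obtained the leading asymptotics for a broad class of symmetric densities, in terms of the hazard function.

Real targets often move, and the basic model of their motion is diffusion. Searched ground then no longer stays clear. The law of the target depends on the entire past of the search through a heat equation with a moving absorbing boundary, and the three-term recurrence behind the stationary theory is lost. The closest earlier work of which we are aware is the following:
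\begin{itemize}
\item McCabe \cite{mccabe} studied plans which find a random walker in finite expected time;
\item El-Rayes, Mohamed and Abou Gabal \cite{elrayes} treated finiteness of the expected time, and existence of an optimal plan, for a Brownian target;
\item more recent papers consider search for a random walker under time and energy budgets \cite{noori}, and a randomly moving searcher with resetting \cite{reset}.
\end{itemize}
To our knowledge, the growth of an optimal path for a Brownian target has not been determined for any initial law which charges both half-lines.

Here we determine it, with the exact constant, for all such laws with a sufficiently light tail. The answer does not depend on the law: the turning points satisfy
\[
x_k\sim k^2\log k
\]
for normal, exponential and compactly supported laws alike, symmetric or not. For these laws any positive diffusivity therefore destroys the stationary asymptotics. We also find the exact tail condition under which this universal behavior occurs, and show that the formula of \cite{heinonen} survives for symmetric stretched exponential tails of exponent less than $1/2$.

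Sec.~\ref{sec:prelim} sets up the problem and collects some tools. The results are stated in Sec.~\ref{sec:results} and illustrated in Sec.~\ref{sec:examples}. Secs.~\ref{sec:apriori}--\ref{sec:heavy} contain the proofs, and Sec.~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
\begin{problem}[LSP with a diffusing target]\label{prob}
Let $X_t=X_0+B_t$, where $B$ is a standard Brownian motion independent of $X_0$. Assume $\EE|X_0|<\infty$, $\PP(X_0>0)>0$ and $\PP(X_0<0)>0$. A \emph{path} is a deterministic $1$-Lipschitz function $\gamma:[0,\infty)\to\mathbb R$ with $\gamma(0)=0$. Find a path minimizing $\EE T$, where $T:=\inf\{t\ge0:X_t=\gamma(t)\}$.
\end{problem}

We write $H(x):=-\log\PP(|X_0|\ge x)\in[0,\infty]$. When there is a density, $h=H'$ is the \emph{hazard function}. For regular variation, the Potter bound and Karamata's theorem we refer to \cite{bingham}.

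For comparison only, we recall the stationary result \cite[Theorem 2]{heinonen}. If the density is positive and symmetric, $xh(x)\to\infty$, and $h$ is eventually monotone and either regularly varying or in de Haan's class $\Gamma$, then
\begin{equation}\label{eq:static}
k\sim\int^{x_k}\frac{h(x)}{\log(xh(x))}\,dx .
\end{equation}
When $h$ has index $b-1$ with $b>0$, this says that $H(x_k)\sim k\log k$.

A target which has not been found is still on its original side of the searcher. Accordingly, put
\[
A_\pm(t):=\{\pm X_0>0,\ T>t\},\qquad Q_\pm(t):=\PP(A_\pm(t)),
\]
and $\xi_\pm(t):=\EE[\,|X_t-\gamma(t)|\mid A_\pm(t)]>0$. The functions $Q_\pm$ are positive and nonincreasing. They are continuous because $X_t$ has a density for $t>0$. Optional stopping, applied to $X_{t\wedge T}-\gamma(t\wedge T)$ on $\{\pm X_0>0\}$, gives
\begin{equation}\label{eq:wald}
\xi_\pm(t)Q_\pm(t)=\xi_\pm(0)Q_\pm(0)\mp\int_0^t\gamma'Q_\pm\,ds .
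\end{equation}
The first part of the next statement is essentially known \cite{elrayes}.

\begin{proposition}\label{prop:basic}
An optimal path exists, and it has $\EE T<\infty$. For every $t$, it minimizes
\begin{equation}\label{eq:obj}
J(t):=\int_t^\infty\big[(1-\gamma')Q_++(1+\gamma')Q_-\big]\,ds \tag{Obj}
\end{equation}
among the paths with $\EE T<\infty$ that agree with it on $[0,t]$.
\end{proposition}
\begin{proof}
For the full-speed path turning at $(-2)^j$, $j\ge0$, the event $T>6\cdot2^j$ implies $\sup_{s\le6\cdot2^j}|X_s|\ge2^j$. These probabilities are summable against $2^j$, so $\EE T<\infty$. The set of paths is compact under locally uniform convergence, and $T$ is lower semicontinuous in $\gamma$. Fatou's lemma gives a minimizer.

If $\EE T<\infty$, then $X_{t\wedge T}-\gamma(t\wedge T)$ is uniformly integrable and tends to $0$, so $\xi_\pm Q_\pm\to0$. By \eqref{eq:wald},
\[
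\int_t^\infty(Q_++Q_-)\,ds=\xi_+(t)Q_+(t)+\xi_-(t)Q_-(t)+J(t).
\]
Hence $\EE T-J(t)$ depends only on $\gamma|_{[0,t]}$.
\end{proof}
Thus a searcher moving at full speed is charged only for the mass it is moving away from.

\subsection{The two fronts}
Our analysis is in terms of
\[
u_\pm:=-\log Q_\pm,\qquad u:=\max\{u_+,u_-\},\qquad m_\pm(t):=\EE[\pm X_t\mid A_\pm(t)].
\]
We call $m_+$ and $-m_-$ the \emph{fronts}. Since $m_\pm=\xi_\pm\pm\gamma$, the searcher lies between them, and the gap between them is
\[
g:=m_++m_-=\xi_++\xi_- .
\]
Applying the product rule to \eqref{eq:wald} yields the identity of Stieltjes measures
\begin{equation}\label{eq:front}
dm_\pm=\xi_\pm\,du_\pm .
\end{equation}
In particular, $m_\pm$ and $g$ are positive, continuous and nondecreasing. The quantities $1/\xi_\pm$ will play the part of the hazard.

\subsection{Brownian estimates}
Throughout, $c$ and $C$ are positive constants which may depend on the initial law and the path, and $\mathcal F_t$ is the filtration of $X$. We use the standard bound $\PP(\sup_{s\le\tau}B_s\ge y)\le e^{-y^2/2\tau}$. We also use, for fixed $a>0$ and all $v\in[0,1]$ and $\tau\ge0$,
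\begin{equation}\label{eq:line}
\PP(B_s>vs-a\ \text{for all }s\le\tau)\ge c_a(1+\tau)^{-3/2}e^{-v^2\tau/2}.
\end{equation}
Indeed, by the Cameron--Martin formula the left side is at least $e^{-1-v^2\tau/2}$ times $\PP(\min_{s\le\tau}B_s>-a,\ B_\tau\le1)$, which is given by the reflection principle. Taking $v=1$ and $a$ small shows that $u(t)\le C(1+t)$ for every path.

The next lemma is a form of the well-known relation between entropy and drift on Wiener space; cf.\ \cite{follmer}.

\begin{lemma}\label{lem:entropy}
Let $E\in\mathcal F_t$ have positive probability. There is $\psi\in L^2[0,t]$ such that $\EE[B_t\mid E]=\int_0^t\psi$ and
\[
\frac12\int_s^t\psi^2\le\log\frac{\PP(F)}{\PP(E)}\qquad\text{whenever }s\le t\text{ and }E\subset F\in\mathcal F_s .
\]
\end{lemma}
\begin{proof}
Let $\psi$ represent the bounded functional $\varphi\mapsto\EE[\int_0^t\varphi\,dB\mid E]$ on $L^2[0,t]$. By Jensen's inequality,
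\[
\PP(F)=\EE\Big[1_F\exp\Big(\int_s^t\psi\,dB-\frac12\int_s^t\psi^2\Big)\Big]\ge\PP(E)\exp\Big(\frac12\int_s^t\psi^2\Big).\qedhere
\]
\end{proof}

\begin{definition}
A number $\delta>0$ is a \emph{margin} at time $t$ if, for both signs, $\PP(|X_t-\gamma(t)|>\delta\mid A_\pm(t))\ge e^{-2}$.
\end{definition}

\begin{lemma}\label{lem:margin}
If $t>0$ and $u(t)\ge1$, then $\delta=\sqrt{t/u(t)}$ is a margin at time $t$. In particular, $\xi_\pm(t)\ge e^{-2}\sqrt{t/u(t)}$.
\end{lemma}
\begin{proof}
Adding $\delta s/t$ to a trajectory in $A_+(t)$ gives a trajectory in $A_+(t)$ which ends above $\gamma(t)+\delta$. By Cameron--Martin, the conditional probability in question is thus at least $\EE[\exp(-\delta B_t/t-\delta^2/2t)\mid A_+(t)]$. Lemma~\ref{lem:entropy} and Cauchy--Schwarz give $\EE[B_t\mid A_+(t)]\le\sqrt{2tu(t)}$. Jensen's inequality now gives the lower bound $e^{-\sqrt2-1/2}>e^{-2}$. The other sign is symmetric.
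\end{proof}

\section{Results}\label{sec:results}
With a moving target, it is not clear in advance that the searcher should not linger or double back. We optimize over all paths, and the zigzag shape, in the following sense, is part of the conclusion.

\begin{definition}
A path is an \emph{asymptotic zigzag} with turning points $x_k$ if there are times $t_k\uparrow\infty$ such that $x_k=(-1)^k\gamma(t_k)\to+\infty$, $x_{k+1}\sim x_k$, and $t_{k+1}-t_k\sim x_k+x_{k+1}$.
\end{definition}
Because of the speed limit, such a path stays within $o(x_k)$ of a full-speed sweep during $[t_k,t_{k+1}]$. Put
\[
R(t):=\Big(\frac34\,t^2\log t\Big)^{1/3},\qquad V(t):=\Big(\frac16\,t\log^2t\Big)^{1/3}.
\]
Note that $R=3V^2/\log t$. Our main result is the following.

\begin{theorem}\label{thm:main}
In Problem~\ref{prob}, suppose that
\begin{equation}\label{eq:L}
\liminf_{x\to\infty}\frac{H(x)}{\sqrt{x\log x}}\ge\sqrt{\frac23}. \tag{L}
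\end{equation}
Then every optimal path is an asymptotic zigzag with
\[
x_k\sim k^2\log k,
\]
and it satisfies
\begin{equation}\label{eq:main}
\max_{s\le t}\gamma(s)\sim-\min_{s\le t}\gamma(s)\sim R(t),\qquad-\log\PP(T>t)\sim V(t).
\end{equation}
\end{theorem}

The answer can be guessed from \eqref{eq:static} by the following heuristic, which is not used in the proof. If the turning points recede at speed $v$, a surviving target must drift at speed $v$, and this gives it an effective hazard of order $v$. According to \eqref{eq:static}, one sweep should then lower the log-probability of survival by about $\log(xv)$. A sweep lasts a time $2x$, during which the drift costs $xv^2$. Equating the two gives $v^2\sim(\log x)/2x$, and $dx/dk=2xv$ integrates to $k^2\log k$. The relevant hazard is thus created by the search itself.

Condition \eqref{eq:L} is also necessary.

\begin{theorem}\label{thm:sharp}
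In Problem~\ref{prob}, if some path satisfies \eqref{eq:main}, then \eqref{eq:L} holds.
\end{theorem}

On the other side of the threshold, we consider the following hypothesis.
\begin{itemize}
\item[(S)] $X_0$ has a positive symmetric density whose hazard is regularly varying of index $b-1$, where $0<b<1/2$.
\end{itemize}

\begin{theorem}\label{thm:heavy}
Under \textup{(S)}, every optimal path for Problem~\ref{prob} is an asymptotic zigzag with $H(x_k)\sim k\log k$. That is, \eqref{eq:static} remains valid.
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:heavy} rest on one statement, which takes the place of the stationary recurrence. Set $\alpha=1/3$ under \eqref{eq:L} and $\alpha=b/(1+b)$ under (S).

\begin{proposition}\label{prop:sweep}
Assume \eqref{eq:L} or \textup{(S)}, and let $\gamma$ be optimal. Then
\begin{equation}\label{eq:U}
u_\pm(t)\sim U(t):=\alpha\int_1^t\frac{\log s}{g(s)}\,ds .
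\end{equation}
Suppose in addition that $m_+\sim m_-$, and that $g(t')\sim g(t)$ whenever $t'\sim t$. Then $\gamma$ is an asymptotic zigzag with $t_{k+1}\sim t_k$ and
\[
x_k\sim g(t_k)/2,\qquad\log k\sim\alpha\log t_k,\qquad U(t_k)\sim k\log k .
\]
\end{proposition}

\section{Examples}\label{sec:examples}
\begin{example}[Normal law]
Let $X_0$ be standard normal, let the displacement of the target have variance $2Dt$, and let the searcher have top speed $v_0$. Measuring lengths in units of $2D/v_0$ and times in units of $2D/v_0^2$ gives Problem~\ref{prob}. Hence
\[
x_k\sim\frac{2D}{v_0}\,k^2\log k\qquad\text{for every }D>0,
\]
whereas $x_k\sim\sqrt{2k\log k}$ for $D=0$.
\end{example}

\begin{example}[Two points]
If $X_0=\pm1$, with any two positive probabilities, a stationary target is found after at most one turn. For a diffusing target Theorem~\ref{thm:main} applies. The path turning at $(-2)^j$ has $\PP(T>t)\le Ce^{-ct}$, so the path with the smallest mean has a much heavier tail than this naive one.
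\end{example}

\begin{example}[Stretched and compressed exponentials]
Let $X_0$ be symmetric with $H(x)=x^b$. For a stationary target, $x_k\sim(k\log k)^{1/b}$ for all $b>0$. For a diffusing target this remains true if $b<1/2$, while $x_k\sim k^2\log k$ for all $b>1/2$.
\end{example}

\begin{example}[The threshold]
Let $H(x)=a\sqrt{x\log x}$ for large $x$. Formula \eqref{eq:static} gives $x_k\sim k^2\log k/(2a^2)$, which suggests a transition at $a^2=1/2$. In fact \eqref{eq:main} holds for optimal paths exactly when $a^2\ge2/3$.
\end{example}

\section{A priori estimates}\label{sec:apriori}
In this section and the next, \eqref{eq:L} or (S) holds, $\gamma$ is optimal, and all statements are for large $t$. Note that $u(t)\to\infty$. As in \cite{beck2,heinonen}, we exploit optimality by comparison with an explicit competitor. The aim is to find the order of magnitude of $u$ and $g$ up to factors $t^{o(1)}$.

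Let $z:=u^2/\log u$ under \eqref{eq:L} and $z:=H^{-1}(u)=u^{1/b+o(1)}$ under (S). For a large constant $K$, define the nondecreasing function
\[
\ell(t):=K\big(\sqrt{t\,u(t)}+z(t)\big).
\]
Functions written without an argument are evaluated at $t$.

\begin{lemma}\label{lem:tail}
If $K$ is large enough, then for all $y\ge\ell$,
\[
\PP\Big(\sup_{s\le t+10y}|X_s|\ge y\Big)\le e^{-2u}(\ell/y)^2 .
\]
Consequently $|\gamma(t)|<\ell$, $\EE[(|X_t|-\ell)_+\mid A_\pm(t)]\le\ell e^{-u}$, and $g\le4\ell$.
\end{lemma}
\begin{proof}
Write $y=\theta\ell$. The probability is at most $e^{-H(y/2)}+2e^{-y^2/8(t+10y)}$. We have $H(y/2)\ge c(\theta K)^\beta u$, with $c$ independent of $K$. Here $\beta=1/2$ under \eqref{eq:L}, and $\beta=b/2$ under (S) by the Potter bound. Also
\[
\frac{y^2}{8(t+10y)}\ge\min\Big\{\frac{y^2}{16t},\frac y{160}\Big\}\ge\frac{\theta Ku}{160}.
\]
For large $K$ the probability is therefore at most $3e^{-3\theta^\beta u}\le e^{-2u}\theta^{-2}$. The consequences follow from $Q_\pm\ge e^{-u}$ and integration in $y$.
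\end{proof}

\begin{lemma}\label{lem:competitor}
For $\gamma(t)\le y\le\ell$,
\begin{equation}\label{eq:comp}
J(t)\le2(y-\gamma(t))Q_-+4\ell\,\PP\big(A_+(t),\,X_{t+y-\gamma(t)}>y\big)+12\ell e^{-2u},
\end{equation}
and the mirror image of this bound also holds. Moreover,
\begin{gather}
J(t)\le5\ell e^{-u},\label{eq:J}\\
u(t+7\ell(t))\ge u(t)+1,\label{eq:growth}\\
t\le C(u^3+uz).\label{eq:tupper}
\end{gather}
\end{lemma}
\begin{proof}
From time $t$, let the competitor run at full speed to $y,-\ell,2\ell,-4\ell,\dots$. Its first two legs contribute to \eqref{eq:obj} at most the first two terms of \eqref{eq:comp}. The leg leaving $-(-2)^j\ell$ starts before time $t+10\cdot2^j\ell$ and has length $3\cdot2^j\ell$. By Lemma~\ref{lem:tail}, the mass it moves away from is at most $4^{-j}e^{-2u}$. So the competitor has finite expected search time, and these legs contribute at most $12\ell e^{-2u}$. Proposition~\ref{prop:basic} gives \eqref{eq:comp}.

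Taking $y=\ell$ gives $J(t)\le5\ell Q_-$, and with the mirror image this is \eqref{eq:J}. The integrand in \eqref{eq:obj} is at least $2e^{-u(s)}$, so $J(t)\ge14\ell e^{-u(t+7\ell)}$. Since $14/5>e$, we get \eqref{eq:growth}. Iterating it on $[t/2,t]$ gives $t\le Cu\ell$, which implies \eqref{eq:tupper}.
\end{proof}

Next we show that one side is never cleared much more thoroughly than the other.

\begin{lemma}\label{lem:balance}
Let $t_0$ be large, and suppose that $\delta(s)\ge c_0>0$ is a margin at each time $s\ge t_0$. Then
\[
|u_+(t)-u_-(t)|\le\log N(t)+C,\qquad N(t):=\sup_{t_0\le s\le t}\ell(s)/\delta(s).
\]
\end{lemma}
\begin{proof}
Fix $C_1>e^2/(1-e^{-c_0})$, and then $C_2\ge10C_1$ with $C_2N(t_0)>Q_-(t_0)/Q_+(t_0)$. Put $M=C_2N(t)$ and suppose that $Q_-(t)/Q_+(t)>C_1M$. Let $s\in(t_0,t)$ be the last time before $t$ at which $Q_-/Q_+=M$. Then $Q_+(t)<Q_+(s)/C_1$, so $Q_+(s')=Q_+(s)/C_1$ for some $s'\in(s,t)$. On $[s,s']$ we have $Q_-\ge MQ_+(s)/C_1$. By \eqref{eq:J},
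\[
\int_s^{s'}(1+\gamma')\le\frac{C_1J(s)}{MQ_+(s)}\le\frac{5C_1\ell(s)}{M}\le\frac{\delta(s)}2 .
\]
Thus $\gamma(r)\le\gamma(s)+\delta(s)/2-(r-s)$ on $[s,s']$. A target above $\gamma(s)+\delta(s)$ at time $s$ avoids this line forever with probability at least $1-e^{-\delta(s)}$. Hence $Q_+(s')\ge e^{-2}(1-e^{-c_0})Q_+(s)$, contradicting the choice of $C_1$. The other sign is symmetric.
\end{proof}

Since $u\le Ct$, the margin of Lemma~\ref{lem:margin} is bounded below. By \eqref{eq:tupper} we have $\ell\le u^C$. Therefore
\begin{equation}\label{eq:weakbalance}
|u_+-u_-|\le C\log u .
\end{equation}
Let $\tau(n)$ denote the first time at which $u$ reaches the level $n$.

\begin{lemma}
For large $t$ and $n$,
\begin{gather}
u(t+g(t)/4)\le u(t)+C\log u(t),\label{eq:speed}\\
\tau(2n)-\tau(n)\ge c\,g(\tau(n))\,n/\log n .\label{eq:tau}
\end{gather}
\end{lemma}
\begin{proof}
Say $\xi_-(t)\ge g(t)/2$, and put $t'=t+g(t)/4$. By Lemma~\ref{lem:tail} and \eqref{eq:wald},
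\[
4\ell(t')Q_-(t')\ge\xi_-(t')Q_-(t')\ge g(t)Q_-(t)/4\ge ce^{-u(t)}.
\]
With \eqref{eq:weakbalance}, this gives $u(t')\le u(t)+C\log u(t')$. Hence $u(t')\le2u(t)$, and \eqref{eq:speed} follows. Iterating it gives \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:scales}
We have
\begin{equation}\label{eq:scales}
u=t^{\alpha+o(1)},\qquad g,\ \ell=t^{1-\alpha+o(1)},\qquad|u_+-u_-|\le(\alpha+o(1))\log t .
\end{equation}
In addition, $u\le C(t\log^2t)^{1/3}$ under \eqref{eq:L}, and $m_\pm\sim H^{-1}(u)$ under \textup{(S)}.
\end{lemma}
\begin{proof}
Assume \eqref{eq:L}. Then \eqref{eq:tupper} gives $u\ge ct^{1/3}$. On $[\tau(n),\tau(2n)]$ one of $u_\pm$ grows by at least $n$, while $\xi_\pm\ge c\sqrt{\tau(n)/n}$ by Lemma~\ref{lem:margin}. So \eqref{eq:front} and \eqref{eq:tau} give
\[
g(\tau(2n))\ge c\sqrt{n\tau(n)},\qquad\tau(4n)\ge c\,n^{3/2}\sqrt{\tau(n)}/\log n .
\]
The numbers $a_j=j^24^{-3j}\tau(4^j)$ therefore satisfy $a_{j+1}\ge c\sqrt{a_j}$, so they are bounded away from $0$ for large $j$. This means that $\tau(n)\ge cn^3/\log^2n$. Hence $u\le C(t\log^2t)^{1/3}$ and $cu^2/\log u\le g\le4\ell=t^{2/3+o(1)}$. The margin $\sqrt{t/u}$ is $t^{1/3+o(1)}$, and Lemma~\ref{lem:balance} completes \eqref{eq:scales}.

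Now assume (S). Then $u^2=o(z)$, so \eqref{eq:tupper} gives $t\le Cuz$ and $tu=o(z^2)$. Hence $\ell\asymp z$, and for each fixed $\epsilon>0$,
\[
\PP\big(\sup\nolimits_{s\le t}|B_s|>\epsilon z\big)\le e^{-2u}.
\]
Let $M=\max_{s\le t}\gamma(s)$. Then $Q_+\ge\frac14e^{-H(M+\epsilon z)}$, and $u_+\sim u$ by \eqref{eq:weakbalance}. Since $H$ is regularly varying of index $b$, it follows that $M\ge(1-2\epsilon)z$. So on $A_+(t)$ we have $X_0\ge(1-3\epsilon)z$, apart from an event of probability at most $e^{-2u}$. Also $\PP(X_0>(1+\epsilon)z)=o(e^{-u})$. Conditionally on $A_+(t)$, both $X_0/z$ and $X_t/z$ thus tend to $1$ in probability. Lemma~\ref{lem:tail} supplies uniform integrability, so $m_+\sim z$. Likewise $m_-\sim z$.

Put $\delta=z/u$. On the positive axis the density is $p=he^{-H}/2$, and $h(z)\sim bu/z$ by Karamata's theorem. So $p(x+\delta)/p(x)\to e^{-b}>1/2$ whenever $x/z\to1$. Translating the surviving trajectories outward by $\delta$ shows that $\delta$ is a margin, and Lemma~\ref{lem:balance} gives $|u_+-u_-|\le\log u+C$. Finally, \eqref{eq:tau} with $n=u/2$ gives $t\ge cuz/\log u$. Thus $t=u^{1+1/b+o(1)}$, and \eqref{eq:scales} follows.
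\end{proof}

\section{Proof of Proposition~\ref{prop:sweep}}
We first sharpen \eqref{eq:J} at times when the fronts advance slowly. At such times the searcher must cross from one front to the other almost without delay, and each crossing raises $u$ by about $\alpha\log t$. A counting argument then shows that the remaining times are negligible.

Fix $\epsilon\in(0,\alpha/3)$ and put
\[
t^+:=t+t^{1-\alpha+\epsilon},\qquad w(t):=g(t^+)-g(t)+t^{1-2\alpha+\epsilon}.
\]

\begin{lemma}\label{lem:refined}
$J(t)\le(2\xi_\pm(t)+3w(t))\,Q_\mp(t)$.
\end{lemma}
\begin{proof}
By \eqref{eq:growth} and \eqref{eq:scales}, $u_+(t^+)\ge u(t)+t^{\epsilon-o(1)}$. Put $M=m_+(t^+)$, so that $\gamma<M$ on $[t,t^+]$. Then \eqref{eq:line} with $v=0$ gives
\[
\PP(A_+(t),\,X_t>M+1)\le Ct^{3/2}Q_+(t^+)\le t^{-2}e^{-u}.
\]
Apply \eqref{eq:comp} with $y=\min\{M+t^{1-2\alpha+\epsilon},\ell\}$, noting that $y-\gamma(t)\le\xi_++w$. If $y=\ell$, the probability in \eqref{eq:comp} is at most $e^{-2u}$. Otherwise it is at most
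\[
t^{-2}e^{-u}+Q_+\exp\big(-(t^{1-2\alpha+\epsilon}-1)^2/4\ell\big)\le2t^{-2}e^{-u},
\]
since $\alpha\le1/3$ and $Q_+\le te^{-u}$. In both cases the last two terms of \eqref{eq:comp} add up to at most $e^{-u}\le wQ_-$. The other sign is symmetric.
\end{proof}

\begin{lemma}\label{lem:leg}
Let $w(t)\le W\le g(t)/100$.
\begin{enumerate}
\item At some time in $[t,t+14\ell(2t)]$ we have $\min\{\xi_+,\xi_-\}\le W$.
\item Suppose $\xi_+(t)\le W$, and let $t^*$ be the first later time at which $\xi_-\le W$. Then
\[
|t^*-t-g(t)|\le14W,\quad u_-(t^*)-u_-(t)\le1,\quad u_+(t^*)-u_-(t^*)\ge\log\frac{g(t)}{14W}.
\]
The same holds with the signs exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:front}, $u_\pm$ grows by at most $w/W\le1$ on any subinterval of $[t,t^+]$ where $\xi_\pm\ge W$. By \eqref{eq:growth}, $u$ grows by at least $2$ on $[t,t+14\ell(2t)]\subset[t,t^+]$. This proves (1).

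For (2), let $s=\min\{t^*,t+2g(t)\}\le t^+$. On $[t,s]$ we have $\xi_-\ge W$, and so $Q_-\ge Q_-(t)/e$. Lemma~\ref{lem:refined} gives $J(t)\le5WQ_-(t)$. Therefore
\[
0\le(s-t)-(\gamma(t)-\gamma(s))=\int_t^s(1+\gamma')\le5eW\le14W .
\]
On the other hand,
\[
\gamma(t)-\gamma(s)=m_+(t)+m_-(s)-\xi_+(t)-\xi_-(s)\le g(t)+w-W\le g(t).
\]
Hence $s-t\le g(t)+14W<2g(t)$, so $s=t^*$. Since $\xi_-(t^*)=W$, the same identity gives $t^*-t\ge\gamma(t)-\gamma(t^*)\ge g(t)-2W$. This proves the first two claims. It also shows that $\int_t^{t^*}(1-\gamma')\ge g(t)$, whence
\[
g(t)Q_+(t^*)\le J(t)\le14WQ_-(t^*).\qedhere
\]
\end{proof}
We call the interval $[t,t^*]$ in (2) a \emph{sweep}.

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
Let $n$ be a large real number. By \eqref{eq:speed} and \eqref{eq:scales}, on any subinterval of $[n,2n]$ of length $d$ both $u$ and $U$ grow by at most
\begin{equation}\label{eq:crude}
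(1+dn^{\alpha-1})\,n^{o(1)}.
\end{equation}
Divide $[n,2n]$ into $\lceil n^{\alpha-\epsilon}\rceil$ blocks of equal length $d_0\sim n^{1-\alpha+\epsilon}$, and put $W=n^{1-2\alpha+2\epsilon}$. Call the block starting at $s$ \emph{good} if $g(s+4d_0)-g(s)\le W/2$. Throughout a good block, $w\le W\le g/100$. There are at most $8g(3n)/W=n^{\alpha-2\epsilon+o(1)}$ other blocks.

By Lemma~\ref{lem:leg}, each good block is a union of consecutive sweeps and two end pieces of length at most $n^{1-\alpha+o(1)}$. Discard the blocks that are not good, the end pieces, and the first sweep of each good block. By \eqref{eq:crude}, the discarded intervals account for at most $n^{\alpha-\epsilon+o(1)}$ of the growth of $u$ and of $U$.

Let $[t,t^*]$ be a remaining sweep, say with $\xi_+(t)\le W$. Lemma~\ref{lem:leg}, applied to this sweep and the preceding one, shows that $u(t^*)=u_+(t^*)$ and $u(t)=u_-(t)$. Thus $u(t^*)-u(t)=u_+(t^*)-u_-(t^*)+O(1)$. By Lemma~\ref{lem:leg} and \eqref{eq:scales},
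\[
(\alpha-2\epsilon-o(1))\log n\le u(t^*)-u(t)\le(\alpha+o(1))\log n .
\]
Also $U(t^*)-U(t)\sim\alpha\log n$, because $t^*-t\sim g(t)\sim g(t^*)$. These estimates are uniform over the sweeps. Since $U(2n)-U(n)=n^{\alpha+o(1)}$ and $\epsilon$ is arbitrary, we get $u(2n)-u(n)\sim U(2n)-U(n)$. Summing over dyadic intervals and using \eqref{eq:weakbalance} proves \eqref{eq:U}.

Under the additional hypotheses, $w=o(g)$. As $g$ increases to infinity, the nondecreasing function $W(t)=\sup_{1\le s\le t}w(s)$ is also $o(g(t))$. Apply part (1) of Lemma~\ref{lem:leg} once, and then part (2) repeatedly with $W=W(t_k)$. This gives times $t_k$ with $t_{k+1}-t_k\sim g(t_k)=o(t_k)$. We number them so that $\xi_+(t_k)\le W(t_k)$ for even $k$ and $\xi_-(t_k)\le W(t_k)$ for odd $k$. Then $(-1)^k\gamma(t_k)\sim g(t_k)/2$ and $g(t_{k+1})\sim g(t_k)$, so $\gamma$ is an asymptotic zigzag. Moreover,
\[
k\sim\int_1^{t_k}\frac{ds}{g(s)}=t_k^{\alpha+o(1)}.
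\]
For each $\rho>0$, the range $s\le t_k^{1-\rho}$ is negligible both in this integral and in $U(t_k)$. Hence $U(t_k)\sim\alpha k\log t_k\sim k\log k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
Equation \eqref{eq:U} is one relation between $u$ and $g$, and it comes from optimality. A second comes from the cost to the target of keeping ahead of the searcher. We bound the fronts above using Lemma~\ref{lem:entropy} and below using \eqref{eq:line}, and the two bounds match.

\begin{proof}
Write $L=\log t$ and $\Lambda=3U(t)^2/L=t^{2/3+o(1)}$. We first show that
\begin{equation}\label{eq:upper}
m_\pm(t)\le(1+o(1))\Lambda .
\end{equation}
Since $g$ is nondecreasing, $U\ge ctL/g$. Thus $g\le4\ell\le C(U\sqrt{g/L}+U^2/L)$, and so
\[
\lambda:=\limsup_{t\to\infty}\sqrt{g/2\Lambda}<\infty .
\]
Fix $\kappa>\max\{\lambda,1\}$ and $\epsilon>0$. Put $y(s)=U(s)/U(t)$ for $1\le s\le t$, and $y(s)=0$ for $s<1$. We have $ds=3g(s)\,dU(s)/\log s$. Hence, for a sufficiently small fixed $\rho>0$ and all large $t$,
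\begin{equation}\label{eq:ds}
ds\le\frac{2\kappa^2\Lambda^2}{U(t)}\,y^2\,dy\qquad\text{on }[t^{1-\rho},t].
\end{equation}

Split $A_+(t)$ into the events $E_j=A_+(t)\cap\{j\le X_0<j+1\}$, $j=0,1,\dots$. By Lemma~\ref{lem:tail}, those with $j>\ell$ or $\PP(E_j)<t^{-2}Q_+$ together contribute at most $\ell(\ell+1)t^{-2}+2\ell e^{-u}=o(1)$ to $m_+$. Consider any other $j$; the estimates below are uniform in $j$.

Put $\eta=\min\{1,H(j)/U\}$ and $\theta=3\eta/2$. Since $H(j)\le-\log\PP(E_j)\le(1+o(1))U$, we have $H(j)\le(\eta+o(1))U$. If $j>\Lambda/L$, then $\log j\ge(2/3-o(1))L$, and \eqref{eq:L} gives $jL\le(9/4+o(1))H(j)^2$. So in all cases
\begin{equation}\label{eq:j}
j+1\le(\theta^2/3+o(1))\Lambda .
\end{equation}
Apply Lemma~\ref{lem:entropy} with $E=E_j$ and $F=A_+(s)\cap\{X_0\ge j\}$. By \eqref{eq:U}, uniformly in $s\le t$,
\begin{align*}
Z(s):=\frac12\int_s^t\psi^2&\le u_+(t)+2L-\max\{u_+(s),H(j)\}\\
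&\le U(t)\big(1-\max\{y(s),\eta\}+o(1)\big).
\end{align*}
We now use $\psi\le\omega\psi^2/2+1/(2\omega)$, with the nondecreasing weight
\[
\omega(s)=\frac{\kappa\Lambda}{U(t)}\big(\max\{y(s),\theta\}+\epsilon\big).
\]
Integration by parts gives
\[
\int_0^t\frac{\omega\psi^2}2=\omega(0)Z(0)+\int_0^tZ\,d\omega\le\kappa\Lambda\Big(\theta-\frac{2\theta^2}3+\frac{(1-\theta)_+^2}2+\epsilon+o(1)\Big).
\]
The integral of $1/(2\omega)$ over $[0,t^{1-\rho}]$ is $o(\Lambda)$, so \eqref{eq:ds} gives
\[
\int_0^t\frac{ds}{2\omega}\le\kappa\Lambda\Big(\int_0^1\frac{y^2\,dy}{\max\{y,\theta\}}+o(1)\Big).
\]
Adding \eqref{eq:j} and using $\kappa>1$, we obtain $\EE[X_t\mid E_j]\le\kappa\Lambda(\Phi(\theta)+\epsilon+o(1))$, where
\[
\Phi(\theta)=\theta-\frac{\theta^2}3+\frac{(1-\theta)_+^2}2+\int_0^1\frac{y^2\,dy}{\max\{y,\theta\}}
=\begin{cases}1,&\theta\le1,\\[2pt] 1-\dfrac{(\theta-1)^3}{3\theta},&\theta>1.\end{cases}
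\]
Thus $\Phi\le1$. Letting $\epsilon\downarrow0$ and $\kappa\downarrow\max\{\lambda,1\}$ gives $\limsup m_+/\Lambda\le\max\{\lambda,1\}$, and the same holds for $m_-$. Adding the two bounds yields $\lambda^2\le\max\{\lambda,1\}$. So $\lambda\le1$, and \eqref{eq:upper} follows.

Next we show that $G(t):=g(t)/2R(t)$ satisfies
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}G(t)\ge1 .
\end{equation}
By \eqref{eq:upper} and the bound $u\le C(tL^2)^{1/3}$ of Lemma~\ref{lem:scales}, $G$ is bounded above and $Ug/L\le Ct$. Fix $\sigma,\epsilon\in(0,1)$ and put $v=(1-\epsilon)\sqrt{2L/3g(t)}$. Let $s$ maximize $m_+(r)-vr$ over $r\in[\sigma t,t]$. Lemma~\ref{lem:margin} gives $\xi_+\ge2$ at large times, so
\[
\gamma(r)\le m_+(s)+v(r-s)-2\qquad(s\le r\le t).
\]
Take expectations given $A_+(s)$ in the inequality
\[
X_s-m_+(s)+1\le(\ell(s)+1)1_{\{X_s>m_+(s)-1\}}+(X_s-\ell(s))_+ .
\]
By Lemma~\ref{lem:tail}, this shows that $\PP(X_s>m_+(s)-1\mid A_+(s))\ge1/t$. Now \eqref{eq:line} gives
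\[
u_+(t)-u_+(s)\le(1-\epsilon)^2\frac{(t-s)L}{3g(t)}+CL .
\]
But \eqref{eq:U} gives
\[
u_+(t)-u_+(s)\ge(1-o(1))\frac{(t-s)L}{3g(t)}-o(U).
\]
Therefore $t-s=o(Ug/L)=o(t)$. By the choice of $s$,
\[
m_+(t)\ge m_+(s)\ge m_+(\sigma t)+(1-\sigma-o(1))vt .
\]
Add the same bound for $m_-$, divide by $2R(t)=(6t^2L)^{1/3}$, and let $\epsilon\downarrow0$. The result is
\[
G(t)\ge(1-o(1))\Big(\sigma^{2/3}G(\sigma t)+\frac23(1-\sigma)G(t)^{-1/2}\Big).
\]
So $G_0=\liminf G$ is positive, and $(1-\sigma^{2/3})G_0^{3/2}\ge\frac23(1-\sigma)$. Letting $\sigma\uparrow1$ proves \eqref{eq:lower}.

Inserting \eqref{eq:lower} in the definition of $U$ gives $U\le(1+o(1))V$, that is, $\Lambda\le(1+o(1))R$. Together with \eqref{eq:upper} and \eqref{eq:lower}, this forces
\[
m_+\sim m_-\sim\Lambda\sim R,\qquad u_\pm\sim U\sim V .
\]
As $\PP(T>t)=e^{-u_+}+e^{-u_-}$, the second half of \eqref{eq:main} follows. The second part of Proposition~\ref{prop:sweep} now applies, and it gives an asymptotic zigzag with
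\[
x_k\sim R(t_k)\sim\frac{3U(t_k)^2}{\log t_k}\sim\frac{3(k\log k)^2}{3\log k}=k^2\log k .
\]
Finally, $\pm\gamma(s)\le m_\pm(t)$ for $s\le t$, while $x_k\sim R(t_k)$ and $t_{k+2}\sim t_k$. This gives the first half of \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
We let the target start far from the origin and escape along a tangent to the curve $R$.

\begin{proof}
Put $v=2R(t)/3t$. By \eqref{eq:main} and the concavity of $s^{2/3}$, uniformly in $s\le t$,
\[
|\gamma(s)|\le\big((s/t)^{2/3}+o(1)\big)R(t)\le\big(\tfrac13+o(1)\big)R(t)+vs .
\]
Fix $\epsilon>0$. Given a large $x$, choose $t$ with $3x=(1+\epsilon)R(t)$. Applying \eqref{eq:line} on the event $|X_0|\ge x$ gives
\[
-\log\PP(T>t)\le H(x)+v^2t/2+C\log t .
\]
A direct computation shows that $v^2t/2=V(t)/3$, so $H(x)\ge(2/3-o(1))V(t)$. Since $V^2=\frac13R\log t$ and $\log t\sim\frac32\log x$, we get
\[
H(x)^2\ge\frac{2/3-o(1)}{1+\epsilon}\,x\log x .
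\]
Letting $\epsilon\downarrow0$ gives \eqref{eq:L}.
\end{proof}

\section{Proof of Theorem~\ref{thm:heavy}}\label{sec:heavy}
Here the second relation between $u$ and $g$ has already been found in Lemma~\ref{lem:scales}.

\begin{proof}
The function $H^{-1}$ is regularly varying, so Lemma~\ref{lem:scales} and \eqref{eq:U} give $m_\pm\sim H^{-1}(U)$. Since $g$ is nondecreasing, $U(t)\ge ct\log t/g(t)$. If $t\le t'\sim t$, then
\[
U(t')-U(t)\le\alpha(t'-t)\frac{\log t'}{g(t)}=o(U(t)),
\]
and hence $g(t')\sim g(t)$. By Proposition~\ref{prop:sweep}, $\gamma$ is an asymptotic zigzag with $x_k\sim H^{-1}(U(t_k))$. Thus $H(x_k)\sim U(t_k)\sim k\log k$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Under either \eqref{eq:L} or (S), the target survives $k$ sweeps of an optimal search with probability $e^{-(1+o(1))k\log k}$. The two regimes differ in how it survives. Under (S) it started far away, and the initial hazard sets the turning points. Under \eqref{eq:L} the cost of diffusing ahead of the searcher sets them, and the initial law drops out at leading order.

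Our results concern the leading order only. We have not shown that an optimal path is unique, or that it is eventually an exact full-speed zigzag, and we have no asymptotics for the individual increments $x_{k+2}-x_k$. We have also not determined the turning points for laws outside \eqref{eq:L} and (S). The most interesting case is $H(x)\sim a\sqrt{x\log x}$ with $a^2<2/3$, where Theorem~\ref{thm:sharp} excludes \eqref{eq:main} and both mechanisms should contribute.

\end{document}
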